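# Exact Energy Clustering on the Real Line

Claude

*Autonomous unpublished manuscript*

## Abstract

On the real line, $k$-means can be solved exactly because optimal clusters are intervals. For energy clustering ($k$-groups), which replaces squared distances by $|x-y|^\alpha$, the usual argument for this fact fails, and the existing algorithms only promise local solutions. In this paper, we determine when the interval property holds. We show that an increasing dissimilarity $\varphi(|x-y|)$ admits an optimal clustering into intervals on every data set if and only if $\varphi$ is superadditive. For energy clustering this means $\alpha\ge 1$. In the standard case $\alpha=1$ we obtain a globally optimal $k$-clustering of $n$ points in time $O(n\log n+nk)$. For $\alpha<1$ and two clusters, the worst-case loss from using intervals is exactly a factor of $2^{1-\alpha}$. Our proof applies to any ordered data set with a superadditive dissimilarity. In particular, it gives an exact algorithm for ordinary $k$-means on two-dimensional Pareto fronts.

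## 1 Introduction

The $k$-means problem is NP-hard for two clusters (Aloise et al., 2009) and for points in the plane (Mahajan et al., 2012). One-dimensional data is the best-known exception. There an optimal clustering consists of intervals (Fisher, 1958), and dynamic programming (DP) finds it in time $O(nk)$ after sorting (Wu, 1991; Grønlund et al., 2017).

Since $k$-means compares clusters only through their means, it is often replaced by a kernelized version. One such version is *energy clustering*, or $k$-groups, which compares the distributions of the clusters in energy distance (Székely and Rizzo, 2005; Li and Rizzo, 2017; França et al., 2021). It minimizes

$$\sum_{l=1}^k\frac{1}{2|C_l|}\sum_{x,y\in C_l}|x-y|^\alpha \tag{1}$$

for an exponent $\alpha\in(0,2]$. The standard choice is $\alpha=1$, and $\alpha=2$ gives $k$-means.

Does the one-dimensional problem remain tractable? For $\alpha=1$ and $k=2$, França et al. (2021) propose to sort the data and try every split, and they present this as a method for finding local solutions. To our knowledge, it has been open whether this method is exact, and no polynomial-time exact algorithm has been known for any $\alpha<2$.

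The obstacle is that the points closest to a given centroid in feature space need not form an interval. The same obstacle arises for ordinary $k$-means on a two-dimensional Pareto front. There, Dupin et al. (2018) proposed the interval DP as a heuristic whose exactness rests on a conjectured interval property.

We answer both questions with one theorem. Our contributions are as follows:

- We prove that an ordered, weighted data set has an optimal clustering into intervals whenever its dissimilarity is superadditive along the order. This covers (1) for all $\alpha\geq 1$, and $k$-means on Pareto fronts.
- We show that on the line superadditivity is also necessary. For $k=2$ we determine the exact worst-case loss when it fails.
- We give an exact algorithm with running time $O(n^2)$ for every superadditive dissimilarity. It takes time $O(n\log n+nk)$ for standard energy clustering and for Pareto fronts.

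## 2 Clustering Objective

Our data set is $[n]=\{1,\dots,n\}$ with its natural order, weights $w_1,\dots,w_n>0$, and a symmetric dissimilarity $d\geq 0$ with $d(i,i)=0$. For a non-empty $C\subseteq[n]$, we write $w(C)=\sum_{i\in C}w_i$ and

$$c(C)=\frac{1}{w(C)}\sum_{i,j\in C,\ i<j}w_iw_j\,d(i,j). \tag{2}$$

A $k$-clustering is a partition of $[n]$ into $k$ non-empty clusters $C_1,\dots,C_k$, and its cost is $\sum_l c(C_l)$. It is *contiguous* if every cluster is an interval of $[n]$. Two clusters *interlace* if a point of one lies between two points of the other. Thus a clustering is contiguous exactly when no two of its clusters interlace.

If $d(i,j)=\|z_i-z_j\|^2$ for feature vectors $z_i$, then $c(C)$ is the weighted sum of squared distances to the centroid of $C$. Hence (2) includes kernel $k$-means. We do not require such vectors to exist.

**Definition 1 (Superadditive dissimilarity).** Let $\gamma\ge1$. We call $d$ *$\gamma$-superadditive* if for all $i\le j\le l$,

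$$\max\{d(i,j),d(j,l)\}\le d(i,l)\qquad\text{and}\qquad d(i,j)+d(j,l)\le\gamma\, d(i,l).$$

We call $d$ *superadditive* if this holds with $\gamma=1$. In that case the second condition implies the first.

There are two main examples.

*Points on the line.* Let $x_1\le\dots\le x_n$ and $d(i,j)=\varphi(|x_i-x_j|)$. We call $\varphi$ a *profile* if it is non-decreasing, $\varphi(0)=0$, and $\varphi(t)>0$ for $t>0$. For a profile, $d$ is $\gamma(\varphi)$-superadditive with

$$\gamma(\varphi)=\sup_{s,t\ge0,\ s+t>0}\frac{\varphi(s)+\varphi(t)}{\varphi(s+t)}\in[1,2].$$

Every convex profile has $\gamma(\varphi)=1$. The profile $t^\alpha$ has $\gamma(\varphi)=\max\{1,2^{1-\alpha}\}$. Bounded profiles, such as those of the Gaussian and Laplacian kernels, have $\gamma(\varphi)=2$.

*Monotone chains.* Let $z_1,\dots,z_n\in\mathbb R^m$ be such that each coordinate is non-decreasing or non-increasing in the index. Then $d(i,j)=\|z_i-z_j\|^2$ is superadditive, since $\langle z_j-z_i,z_l-z_j\rangle\ge0$ for $i\le j\le l$. A two-dimensional Pareto front, sorted by its first coordinate, is such a chain.

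Even for superadditive $d$, contiguity does not follow from moving single points. Take $\alpha=1$ and three copies of each of $-1$, $0$ and $1$. Put the copies of $0$ in one cluster and everything else in the other. This clustering has cost $3$, and moving any one point raises the cost to $63/20$ or $24/7$. Yet a contiguous clustering has cost $3/2$. A proof therefore has to rearrange many points at once.

### 2.1 Related Work and Concepts

**Exact Clustering on the Line.** The interval DP goes back to Fisher (1958) and Bellman (1973). Nielsen and Nock (2014) and Grønlund et al. (2017) apply it to Bregman divergences and other center-based objectives. In these settings contiguity holds because Voronoi cells are intervals. The speed-up by matrix searching is due to Wu (1991), building on Aggarwal et al. (1987).

**Energy Clustering.** Li and Rizzo (2017) and França et al. (2021) minimize (1) by local search. The latter work also relates the objective to kernel $k$-means. The exact $k$-means algorithm of Inaba et al. (1994) is exponential in the dimension. It does not help here, since for $\alpha<2$ the feature vectors of distinct points are affinely independent.

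**Structure of Optimal Partitions.** Boros and Hammer (1989) study within-cluster sums of dissimilarities without the normalization by cluster size, and obtain nested optimal partitions. Establishing a property of an optimal partition by rearranging a few parts at a time is a standard strategy (Hwang et al., 1996). Our contribution is the rearrangement itself. It uses two classical tools: convex envelopes of distribution functions (Grenander, 1956), and the representation of a monotone density as a mixture of uniform ones (Khinchin, 1938).

## 3 Failure of Contiguity

We begin with the negative result. Any violation of superadditivity can be turned into a data set on which all contiguous clusterings are suboptimal.

**Theorem 1 (Lower bound for contiguous clusterings).** *Let $\varphi$ be a profile, $k\ge2$ and $1\le\gamma'<\gamma(\varphi)$. There is a data set on the line, with unit weights, on which every contiguous $k$-clustering costs more than $\gamma'$ times the optimum.*

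The proof is in Appendix A. It places two small groups on either side of a very large one. The two small groups can share a cluster at low cost, but a contiguous clustering has to attach one of them to a large group.

Theorem 1 shows that the interval DP is not exact for $\alpha<1$ or for the Gaussian kernel. In the next section we show that there is no other obstruction.

## 4 Superadditive Case

We first treat two clusters $A$ and $B$, and compare them with a *random* contiguous clustering. The distribution of the random cut depends on $A$, $B$ and the weights, but not on $d$. By a *sample from $C$* we mean a random element that equals $i\in C$ with probability $w_i/w(C)$. The next three results are proved in Appendix B.

**Lemma 1 (Random cut).** *Let $(A,B)$ be a 2-clustering of $[n]$, and let $X$ and $Y$ be independent samples from $A$ and $B$. There is a random index $S\in[n-1]$ with the following property. If, given $S$, we let $L$ be a sample from $\{1,\dots,S\}$ and $R$ a sample from $\{S+1,\dots,n\}$, then for all $i\in[n-1]$,*

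$$\Pr[L>i]\le\Pr[\min(X,Y)>i],\qquad \Pr[R\le i]\le\Pr[\max(X,Y)\le i]. \tag{3}$$

*If $A$ and $B$ interlace, at least one of these inequalities is strict.*

In words, the new left cluster lies stochastically to the left of the smaller of the two old samples. The new right cluster lies stochastically to the right of the larger one. This is enough to compare the costs.

**Lemma 2 (Uncrossing two clusters).** *Let $d$ be $\gamma$-superadditive. The index $S$ of Lemma 1 satisfies*

$$\mathbb E\big[c(\{1,\dots,S\})+c(\{S+1,\dots,n\})\big]\le\gamma\,\big(c(A)+c(B)\big).$$

*The inequality is strict if $A$ and $B$ interlace and $d(i,j)>0$ for all $i\neq j$.*

Applying Lemma 2 to pairs of clusters gives our main theorem.

**Theorem 2 (Optimal clusterings are contiguous).** *Let $d$ be superadditive. For all positive weights and every $k\in[n]$, some optimal $k$-clustering is contiguous. If $d(i,j)>0$ for all $i\ne j$, then every optimal $k$-clustering is contiguous.*

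Theorem 1, Theorem 2 and Lemma 2 together yield the following characterization.

**Corollary 1 (Characterization on the line).** *Let $\varphi$ be a profile and $k\geq2$. Every data set of at least $k$ points on the line has a contiguous optimal $k$-clustering if and only if $\varphi(s)+\varphi(t)\le\varphi(s+t)$ for all $s,t\ge0$. For $k=2$, the smallest factor within which the best contiguous clustering always approximates the optimum is $\gamma(\varphi)$.*

In particular, the threshold for (1) is $\alpha=1$, and the sort-and-split method of França et al. (2021) always returns a global optimum. Theorem 2 also establishes the interval property for $k$-means on Pareto fronts.

We now turn to the algorithm. For $0\le i<j\le n$, write $c(i,j)=c(\{i+1,\dots,j\})$. For $l\le j$, let $T(j,l)$ be the minimum cost of a contiguous $l$-clustering of $[j]$. Distinguishing cases by the last cluster gives

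$$T(j,1)=c(0,j),\qquad T(j,l)=\min_{l-1\le i<j}\big\{T(i,l-1)+c(i,j)\big\}\quad(l\ge2). \tag{4}$$

By Theorem 2, $T(n,k)$ is the optimal cost over *all* $k$-clusterings. Following the minimizers backwards recovers an optimal clustering.

Superadditivity also implies a quadrangle inequality for the interval costs. As we show in Appendix C, each layer $T(\cdot,l)$ can therefore be computed from $O(n)$ of these costs. Counting arithmetic operations and evaluations of $d$ at unit cost, we obtain the following.

**Theorem 3 (Exact algorithm).** *For an ordered, weighted data set with a superadditive dissimilarity, an optimal $k$-clustering can be computed in time $O(n^2)$. This includes (1) for every $\alpha\ge1$. The time is $O(nk)$ for sorted points on the line with $\alpha=1$, and $O(nkm)$ for $k$-means on a monotone chain in $\mathbb R^m$.*

## 5 Discussion

We showed that superadditivity is the exact condition under which the objective (2) on the line can be minimized over intervals alone. As a result, standard energy clustering in one dimension and $k$-means on Pareto fronts can both be solved in time $O(n\log n+nk)$.

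Two questions remain for profiles that are not superadditive. First, is the factor $\gamma(\varphi)$ also an upper bound for $k>2$? Repeated use of Lemma 2 could lose this factor several times. Second, can the optimum on the line be found in polynomial time for $\alpha<1$ or for the Gaussian kernel? By Theorem 1, such an algorithm would have to consider non-contiguous clusters.

# Appendix

## A Proof of Theorem 1

Choose $s,t>0$ with $\varphi(s)+\varphi(t)>\gamma'\varphi(s+t)$. The quantity $\frac{p+q}{pq}\min\{p\varphi(s),q\varphi(t)\}$ is a continuous function of $p/q$, and it equals $\varphi(s)+\varphi(t)$ when $p\varphi(s)=q\varphi(t)$. Hence there are positive integers $p,q$ with

$$\mu:=\min\{p\varphi(s),q\varphi(t)\}>\gamma'\,\frac{pq}{p+q}\,\varphi(s+t). \tag{5}$$

Place $p$ points at $-s$ and $q$ points at $t$. We call these two sites *light*. Place $M$ points at each of $k-1$ *heavy* sites, namely $0$ and the sites $jt$ with $2\le j\le k-1$. The clustering with one cluster for each heavy site and one cluster for all light points has cost $\frac{pq}{p+q}\varphi(s+t)$.

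Now consider any contiguous $k$-clustering. Call a cluster *large* if it contains at least $M/k$ points of some heavy site. Every heavy site makes at least one cluster large. We distinguish two cases.

1. Some cluster contains at least $M/k$ points of each of two heavy sites. Then the cost is at least $(M/k)^2\varphi(t)/(p+q+(k-1)M)$, which tends to infinity with $M$.

2. Otherwise there are at least $k-1$ large clusters, so at most one cluster is not large. A cluster that meets both light sites contains all points at $0$ and is large. Hence all points of one light site lie in large clusters. In a large cluster, the fraction of heavy points is at least $1-k(p+q)/M$. Every heavy site has distance at least $s$ from $-s$ and at least $t$ from $t$. Counting only pairs of a light and a heavy point, the cost is at least $(1-k(p+q)/M)\,\mu$.

By (5), the theorem follows for sufficiently large $M$. ∎

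## B Proofs of Lemma 1, Lemma 2 and Theorem 2

Scaling all weights scales all costs by the same factor, so we assume $w([n])=1$. Let $a=w(A)$, $b=w(B)$ and $\tau_i=w_1+\dots+w_i$. Thus $a+b=1$ and $0=\tau_0<\dots<\tau_n=1$. We write $z_+=\max\{z,0\}$.

**Proof of Lemma 1.** For $0\le i\le n$, let

$$u_i=\Pr[\min(X,Y)>i],\qquad v_i=\Pr[\max(X,Y)\le i].$$

We have $u_0=v_n=1$. Since $X\ne Y$, we also have $u_{n-1}=u_n=0$ and $v_0=v_1=0$. For $0\le i<j\le n$, define

$$Q(i,j)=\big[\tau_ju_i-\tau_iu_j\big]+\big[(1-\tau_i)v_j-(1-\tau_j)v_i\big]-(\tau_j-\tau_i).$$

*Claim 1: We have $Q(i,j)\ge0$. If $m$ belongs to one cluster and lies between two points of the other, then $Q(m-1,m)>0$.*

Divide $[n]$ into the three zones $\{1,\dots,i\}$, $\{i+1,\dots,j\}$ and $\{j+1,\dots,n\}$. Let $x_1,x_2,x_3$ be the probabilities that $X$ falls in these zones, and define $y_1,y_2,y_3$ likewise for $Y$. The zones have weights $z_h=ax_h+by_h$. We have

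$$Q(i,j)=z_1(u_i-u_j)+z_2(u_i+v_j-1)+z_3(v_j-v_i), \tag{6}$$

and by independence,

$$\begin{aligned}
u_i-u_j&=x_2y_2+x_2y_3+x_3y_2,\\
u_i+v_j-1&=x_2y_2-x_1y_3-x_3y_1,\\
v_j-v_i&=x_2y_2+x_1y_2+x_2y_1.
\end{aligned}$$

The right side of (6) is linear in $(z_1,z_2,z_3)$. Substituting $(x_1,x_2,x_3)$ for this vector gives $x_2y_2+2x_1y_2x_3$. Substituting $(y_1,y_2,y_3)$ gives $x_2y_2+2y_1x_2y_3$. Therefore

$$Q(i,j)=x_2y_2+2a\,x_1y_2x_3+2b\,y_1x_2y_3,$$

which proves both parts of the claim.

We now construct $S$. Let $f$ be the greatest convex function on $[0,1]$ with $f(\tau_i)\le u_i$ for all $i$. Let $g$ be the greatest convex function with $g(\tau_i)\le v_i$ for all $i$. Their graphs are the lower convex hulls of the points $(\tau_i,u_i)$ and $(\tau_i,v_i)$. In particular, both functions are non-negative and piecewise linear, and each maximal linear piece begins and ends at one of the respective points.

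We have $f(0)=1$ and $f=0$ on $[\tau_{n-1},1]$. Likewise, $g(1)=1$ and $g=0$ on $[0,\tau_1]$. Hence

$$f(t)=\sum_{s=1}^{n-1}p_s\Big(1-\frac t{\tau_s}\Big)_+,\qquad g(t)=\sum_{s=1}^{n-1}q_s\Big(\frac{t-\tau_s}{1-\tau_s}\Big)_+ .$$

Here $p_s\ge0$ is $\tau_s$ times the increase of the slope of $f$ at $\tau_s$, and $q_s\geq 0$ is $1-\tau_s$ times the increase of the slope of $g$ at $\tau_s$. Evaluating $f(0)$ and $g(1)$ shows that $\sum_sp_s=\sum_sq_s=1$. We define $S$ by $\Pr[S=s]=p_s$.

*Claim 2: For every $m\in[n]$, we have $\sum_{s\ge m}p_s\ge\sum_{s\ge m}q_s$.*

On $[\tau_{m-1},\tau_m]$, the functions $f$ and $g$ agree with the affine functions

$$\ell(t)=\sum_{s\ge m}p_s\Big(1-\frac t{\tau_s}\Big),\qquad r(t)=\sum_{s<m}q_s\,\frac{t-\tau_s}{1-\tau_s},$$

respectively. Moreover, $\ell\le f$ and $r\le g$ on all of $[0,1]$.

Let $\tau_i$ be the left endpoint of the maximal linear piece of $f$ that contains $[\tau_{m-1},\tau_m]$. Let $\tau_j$ be the right endpoint of the maximal linear piece of $g$ that contains this interval. Then $i<m\le j$ and

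$$\ell(\tau_i)=u_i,\qquad \ell(\tau_j)\le u_j,\qquad r(\tau_j)=v_j,\qquad r(\tau_i)\le v_i.$$

Any two affine functions $\ell$ and $r$ satisfy

$$(\tau_j-\tau_i)\big(\ell(0)+r(1)\big)=\big[\tau_j\ell(\tau_i)-\tau_i\ell(\tau_j)\big]+\big[(1-\tau_i)r(\tau_j)-(1-\tau_j)r(\tau_i)\big]. \tag{7}$$

The right side is at least $Q(i,j)+\tau_j-\tau_i$. Claim 1 thus gives $\ell(0)+r(1)\ge1$. Since $\ell(0)=\sum_{s\ge m}p_s$ and $r(1)=1-\sum_{s\ge m}q_s$, Claim 2 follows.

We can now verify (3). First,

$$\Pr[L>i]=\sum_sp_s\Big(1-\frac{\tau_i}{\tau_s}\Big)_+=f(\tau_i)\le u_i.$$

Second, $\big(\frac{\tau_i-\tau_s}{1-\tau_s}\big)_+$ is non-increasing in $s$, and by Claim 2 the distribution $p$ stochastically dominates $q$. Hence

$$\Pr[R\le i]=\sum_sp_s\Big(\frac{\tau_i-\tau_s}{1-\tau_s}\Big)_+\le\sum_sq_s\Big(\frac{\tau_i-\tau_s}{1-\tau_s}\Big)_+=g(\tau_i)\le v_i.$$

Finally, suppose that all inequalities in (3) are equalities. They are trivially equalities for $i=0$ and $i=n$ as well. Fix $m\in[n]$, take $\ell$ as above, and let

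$$\tilde r(t)=\sum_{s<m}p_s\,\frac{t-\tau_s}{1-\tau_s}.$$

For $i\in\{m-1,m\}$ we have $\ell(\tau_i)=\Pr[L>i]=u_i$ and $\tilde r(\tau_i)=\Pr[R\le i]=v_i$. Also, $\ell(0)+\tilde r(1)=\sum_sp_s=1$. Applying (7) to $\ell$ and $\tilde r$ at the indices $m-1$ and $m$ yields $Q(m-1,m)=0$. This holds for every $m$, so by Claim 1 the clusters do not interlace. ∎

**Proof of Lemma 2.** Let $\vec d(i,j)=d(i,j)$ if $i<j$, and $\vec d(i,j)=0$ otherwise. By Definition 1, $\vec d$ is non-increasing in its first argument and non-decreasing in its second. Define

$$h_1(j)=\sum_{i=1}^nw_i\,\vec d(i,j),\qquad h_2(j)=\sum_{i=1}^nw_i\,\vec d(j,i).$$

For $j\in[n-1]$ we then have

$$h_1(j+1)-h_1(j)\ge w_j\,d(j,j+1),\qquad h_2(j)-h_2(j+1)\ge w_{j+1}\,d(j,j+1). \tag{8}$$

A prefix of $[n]$ contains every point to the left of any of its members. Hence (2) gives $c(\{1,\dots,s\})=\mathbb E[h_1(L)\mid S=s]$. In the same way, $c(\{s+1,\dots,n\})=\mathbb E[h_2(R)\mid S=s]$. The expected cost of the random cut is therefore $\mathbb E[h_1(L)]+\mathbb E[h_2(R)]$.

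Any random $Z\in[n]$ satisfies

$$\begin{aligned}
\mathbb E[h_1(Z)]&=h_1(1)+\sum_{j=1}^{n-1}\big(h_1(j+1)-h_1(j)\big)\Pr[Z>j],\\
\mathbb E[h_2(Z)]&=h_2(n)+\sum_{j=1}^{n-1}\big(h_2(j)-h_2(j+1)\big)\Pr[Z\le j].
\end{aligned}$$

Write $\wedge$ for the minimum and $\vee$ for the maximum. By (3) and (8),

$$\mathbb E[h_1(L)]+\mathbb E[h_2(R)]\le\mathbb E[h_1(X\wedge Y)]+\mathbb E[h_2(X\vee Y)]. \tag{9}$$

If $A$ and $B$ interlace and $d$ is positive on distinct points, then (9) is strict. Indeed, one inequality in (3) is strict, and all differences in (8) are positive.

It remains to bound the right side of (9). Let $X'$ and $Y'$ be further independent samples from $A$ and $B$. Splitting the sums that define $h_1$ and $h_2$ into $i\in A$ and $i\in B$, the right side of (9) becomes

$$a\,\mathbb E\big[\vec d(X',X\wedge Y)+\vec d(X\vee Y,X')\big]+b\,\mathbb E\big[\vec d(Y',X\wedge Y)+\vec d(X\vee Y,Y')\big]. \tag{10}$$

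Since $X$ and $X'$ are identically distributed and $X,X',Y$ are independent, we may replace $\vec d(X\vee Y,X')$ by $\vec d(X'\vee Y,X)$ in the first expectation. For all $x,x'\in A$ and $y\in B$, we claim that

$$\vec d(x',x\wedge y)+\vec d(x'\vee y,x)\le\gamma\,\vec d(x',x).$$

There are three cases:

- If $x'\ge x$, both sides are zero.
- If $x'<x$ and $y$ does not lie between them, one term on the left is $d(x',x)$ and the other is zero.
- If $x'<y<x$, the left side is $d(x',y)+d(y,x)\le\gamma\, d(x',x)$.

The first summand of (10) is thus at most $\gamma\,a\,\mathbb E[\vec d(X',X)]=\gamma\,c(A)$. By symmetry, the second is at most $\gamma\,c(B)$. ∎

**Proof of Theorem 2.** Assume first that $d(i,j)>0$ for all $i\ne j$. Suppose that an optimal $k$-clustering has two interlacing clusters $A$ and $B$. The restriction of $d$ to $A\cup B$, with the induced order, is superadditive. Apply Lemma 2 with $\gamma=1$ to this smaller data set. It yields a partition of $A\cup B$ into two non-empty sets whose total cost is strictly below $c(A)+c(B)$. Replacing $A$ and $B$ by these sets contradicts optimality. Hence every optimal $k$-clustering is contiguous.

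In general, let $d_\varepsilon(i,j)=d(i,j)+\varepsilon|i-j|$ for $\varepsilon>0$. This dissimilarity is superadditive and positive on distinct points, so its optimal clusterings are contiguous. There are only finitely many clusterings, so one contiguous clustering is optimal along a sequence $\varepsilon\to0$. Costs are continuous in $\varepsilon$, and hence this clustering is optimal for $d$. ∎

## C Evaluation of the Recurrence Relation (4) and Proof of Theorem 3

Let $d$ be superadditive. We first prove the quadrangle inequality

$$c(i,j')-c(i',j')\ \ge\ c(i,j)-c(i',j)\qquad\text{for }0\le i<i'<j<j'\le n. \tag{11}$$

For non-empty sets $I$ and $J$, let $D(I,J)$ be the expected dissimilarity between independent samples from $I$ and $J$. Define

$$E(I,J)=D(I,J)-\tfrac12D(I,I)-\tfrac12D(J,J).$$

We have $c(I)=\frac12w(I)D(I,I)$. For pairwise disjoint $I,J,K$ and $\lambda=w(K)/w(J\cup K)$, expanding the definitions gives

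$$c(I\cup J)-c(I)-c(J)=\frac{w(I)\,w(J)}{w(I)+w(J)}\,E(I,J), \tag{12}$$

$$E(I,J\cup K)=(1-\lambda)E(I,J)+\lambda E(I,K)-\lambda(1-\lambda)E(J,K). \tag{13}$$

If $I$ lies entirely to the left of $J$, then $E(I,J)\ge0$. To see this, let $e=\max I$. Superadditivity gives $D(I,J)\ge D(I,\{e\})+D(\{e\},J)$. For two points $x,x'$ that are both in $I$ or both in $J$, monotonicity gives $d(x,x')\le d(x,e)+d(x',e)$. Hence $D(I,I)\le2D(I,\{e\})$ and $D(J,J)\le2D(\{e\},J)$.

Now let $I=\{i+1,\dots,i'\}$, $J=\{i'+1,\dots,j\}$ and $K=\{j+1,\dots,j'\}$. By superadditivity,

$$E(I,K)-E(I,J)-E(J,K)=D(I,K)-D(I,J)-D(J,K)+D(J,J)\ge0.$$

Inserting this into (13) yields

$$E(I,J\cup K)\ge E(I,J)+\lambda^2E(J,K)\ge E(I,J)\ge0.$$

The weight factor in (12) also increases when $J$ is replaced by $J\cup K$. Therefore

$$c(I\cup J\cup K)-c(J\cup K)\ge c(I\cup J)-c(J),$$

which is (11).

Next, fix $l\ge2$. Consider the matrix with rows $l\le j\le n$, columns $l-1\le i\le n-1$, and entries

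$$H(j,i)=\begin{cases}T(i,l-1)+c(i,j),& i<j,\\ \infty,& i\ge j.\end{cases}$$

Its row minima are the values $T(j,l)$. Let $j<j'$ and $i<i'$, and suppose that $H(j,i)>H(j,i')$. Then $H(j,i')$ is finite, so $i'<j$, and (11) gives $H(j',i)>H(j',i')$. This is the defining property of a totally monotone matrix.

Aggarwal et al. (1987) show that the leftmost row minima of a totally monotone $N\times N$ matrix can be found with $O(N)$ operations and entry evaluations. All $k$ layers of (4) therefore require $O(nk)$ operations and $O(nk)$ evaluations of interval costs.

It remains to evaluate these costs. Let $W_j=w_1+\dots+w_j$. Then $c(i,j)=P(i,j)/(W_j-W_i)$, where

$$P(i,j)=\sum_{i<s<t\le j}w_sw_t\,d(s,t).$$

*General superadditive $d$.* We have $P(i,j)=0$ if $j-i\le1$. Otherwise,

$$P(i,j)=P(i+1,j)+P(i,j-1)-P(i+1,j-1)+w_{i+1}w_j\,d(i+1,j).$$

All values can thus be tabulated in time $O(n^2)$. Since $k\le n$, the total time is $O(n^2)$.

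*Energy clustering with $\alpha=1$.* Collecting the coefficient of each $x_s$ gives

$$P(i,j)=\sum_{s=i+1}^jw_sx_s\,(W_{s-1}+W_s)-(W_i+W_j)\sum_{s=i+1}^jw_sx_s.$$

After prefix sums have been computed in time $O(n)$, each evaluation takes constant time. The total time is $O(nk)$.

*Monotone chains in $\mathbb R^m$.* Here

$$c(i,j)=\sum_{s=i+1}^jw_s\|z_s\|^2-\frac{1}{W_j-W_i}\Big\|\sum_{s=i+1}^jw_sz_s\Big\|^2.$$

After prefix sums have been computed in time $O(nm)$, each evaluation takes time $O(m)$. The total time is $O(nkm)$.

In all three cases, Theorem 2 shows that the clustering obtained from (4) is globally optimal. ∎
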